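\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{fact}{Fact}

\newcommand{\wf}{\textsc{Woodelf}\xspace}
\newcommand{\whd}{\textsc{WoodelfHD}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\OK}{\mathcal O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nm}{\operatorname{Nm}}

\title{From Decision Trees to Geometry:\\ Conditional Optimality of the $2^D$ Term in Background SHAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Background SHAP explains a prediction of a decision tree ensemble by comparing the explained row with every row of a background dataset. For $T$ trees with $L$ leaves and depth $D$, recent algorithms take time linear in the number of rows, plus a term exponential in $D$. Up to factors polynomial in $D$, this term is $TL3^D$ for \wf and $TL2^D$ for \whd.

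We prove that the base $2$ is optimal under either of two hypotheses from computational geometry. Suppose that any algorithm, possibly randomized, computes the exact values with an additive term $TL(2-\eps)^D$ while spending $2^{o(D)}$ time per row and leaf. Then Hopcroft's point--line incidence problem on integer inputs can be solved in time $O(N^{4/3-\eps'})$ for some $\eps'>0$. Moreover, the exponent of $\kappa$-approximate Euclidean near neighbor search, whose best known value is of order $1/\kappa^2$, drops to $e^{-\Omega(\kappa^2)}$.

If Hopcroft's problem has no such algorithm, the whole term $TL2^D$ is optimal for trees with about $2^{\lambda D}$ leaves, for every fixed rational $0\le\lambda<1$. The bounds also cover Banzhaf values and pairwise interaction values. The condition on the time per row is needed: with $2^{\eta D}$ time per row and leaf, for any fixed $\eta>0$, a base below $2$ is achievable.
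\end{abstract}

\section{Introduction}

Ensembles of decision trees are a standard model for tabular data, and their users often need to know why a particular prediction was made. The usual answer is SHAP, which divides the prediction among the input features~\cite{lundberg}. Applications can involve millions of explained rows and millions of reference rows, so the running time has to be linear in the size of the data.

Such running times are now available, but they come with a cost that is exponential in the depth of the trees. This paper asks how far that cost can be reduced.

\subsection{Shapley Values}

A game on a set $U$ of players assigns a number $G(S)$ to each coalition $S\subseteq U$. The Shapley value~\cite{shapley} of player $i$ is
\[
\phi_i(G)=\sum_{S\subseteq U\setminus\{i\}}\frac{|S|!\,(|U|-|S|-1)!}{|U|!}\,\bigl(G(S\cup\{i\})-G(S)\bigr).
\]

\begin{definition}[Background SHAP]
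The input is a model that is a sum of $T$ decision trees, each with at most $L$ leaves and depth at most $D$, a list $C$ of $n$ rows called \emph{consumers}, and a list $B$ of $m$ rows called \emph{baselines}. The players are the features tested by the trees. The game of a consumer $c$ is
\[
G_c(S)=\frac1m\sum_{b\in B}\mathit{Model}(c_S,b_{\bar S}),
\]
where the row $(c_S,b_{\bar S})$ agrees with $c$ on $S$ and with $b$ elsewhere. The task is to compute $\phi_i(c)=\phi_i(G_c)$ for all consumers $c$ and features $i$.
\end{definition}

\subsection{The Cost of Background SHAP}
\label{sec:earlier}

Lundberg et al.~\cite{lundberg} gave a polynomial-time algorithm that treats each of the $nm$ consumer--baseline pairs separately. PLTreeShap~\cite{zern} replaced $nm$ by $n+m$, with a factor $3^D$ for every consumer. Nadel and Wettenstein's \wf~\cite{woodelf} summarizes each row at each leaf by a \emph{decision pattern}, and thereby moves the factor $3^D$ into a term that does not depend on the number of rows. \whd~\cite{hd} lowered it to $2^D$. Table~\ref{tab:complexity} lists these bounds. The question they leave is whether the base can be lowered again.

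\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Method & Running time \\\hline
TreeSHAP~\cite{lundberg} & $O(nmTLD)$\\
PLTreeShap~\cite{zern} & $O(mTL+nT3^DD)$\\
\wf~\cite{woodelf} & $O(mTL+nTLD+TL3^DD)$\\
\whd~\cite{hd} & $O(mTL+nTLD+TL2^DD^2)$\\\hline
Excluded here under Hypothesis~\ref{hyp:hop} or~\ref{hyp:nn} & $(n+m)TL\,2^{o(D)}+O(TL(2-\eps)^D)$
\end{tabular}
\caption{Exact Background SHAP. Legend: $n$ consumers, $m$ baselines, $T$ trees, $L$ leaves per tree, depth $D$.}
\label{tab:complexity}
\end{table}

The work at one leaf is a form of the Orthogonal Vectors (OV) problem, which concerns disjoint pairs among $n$ subsets of a $d$-element set. The subset-sum transform solves it in time $(n+2^d)\,\mathrm{poly}(d)$. Faster algorithms are known when $d>\log_2 n$~\cite{almanli,ye,yao}, but none is almost linear at $d=c\log_2 n$ for a constant $c>1$. The OV hypothesis does not directly decide our question. It asserts hardness for some large, unspecified $c$, so the direct reduction excludes only bases in an unspecified interval above $1$.

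The closest earlier link that we know of is due to Nederlof and W\k{e}grzycki~\cite{nw}. They showed that a faster low-dimensional OV algorithm would beat the $2^{n/2}$ bound for Subset Sum. That bound has since been reported broken~\cite{subsetsum}, and we do not use it. Saha, Xu and Ye~\cite{sxy} use number fields to reduce OV to Hopcroft's problem in growing dimension. We also use number fields, for a reduction in the opposite direction. Other borrowed ideas are credited where they appear.

\subsection{Paper Outline and Our Contribution}

Sect.~\ref{sec:hyp} states two geometric hypotheses. Sects.~\ref{sec:fail} and~\ref{sec:pack} turn disjointness problems into SHAP inputs. Sect.~\ref{sec:nn} gives the reduction from near neighbor search, and Sects.~\ref{sec:enc} and~\ref{sec:hop} give the reduction from Hopcroft's problem. The longer proofs are in the appendices.

Our main result is Theorem~\ref{thm:main} in Sect.~\ref{sec:main}: \emph{under either hypothesis, an exact algorithm that spends $2^{o(D)}$ time per row and leaf cannot improve the base $2$.} The result has the following properties.

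\begin{itemize}
\item \textbf{General}: It covers all randomized algorithms. They need not use decision patterns, treat the leaves separately, or be linear in the background data.
\item \textbf{Robust}: One hypothesis suffices, and the second has a wide margin. It fails only if the near neighbor exponent can be made exponentially smaller than it is today. The same reduction applies to memory, with unlimited preprocessing time.
\item \textbf{Valid for large trees}: Under the Hopcroft hypothesis, the full product $TL2^D$ is optimal for trees with about $2^{\lambda D}$ leaves, for every fixed rational $0\le\lambda<1$.
\item \textbf{Sharp}: Allowing $2^{\eta D}$ time per row and leaf, for any fixed $\eta>0$, does permit a smaller base.
\end{itemize}

A by-product is a conditional threshold for OV. If an answer is required for each vector, almost linear time is possible in dimension $c\log_2 n$ exactly when $c\le1$ (Corollary~\ref{cor:ov}). All our lower bounds are asymptotic and concern worst-case inputs.

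\section{Two Geometric Hypotheses}
\label{sec:hyp}

Logarithms are binary, $[d]=\{1,\dots,d\}$, and $h_2$ is the binary entropy function. The notation $O^*$ hides factors polynomial in $D$ and $\log(nmTL)$. The notation $\Ot$ hides factors polynomial in $\log N$, where $N$ is the size of a geometric input.

\begin{definition}[$(\eta,\delta)$-Algorithm]
Let $\eta\ge0$ and $0\le\delta<1$. An \emph{$(\eta,\delta)$-algorithm} is a randomized word-RAM algorithm that computes Background SHAP, with probability at least $2/3$, in time
\begin{equation}
O^*\Bigl(TL\bigl((n+m)\,2^{\eta D}+2^{(1-\delta)D}\bigr)\Bigr).
\label{eq:time}
\end{equation}
\end{definition}

For example, \whd is a $(0,0)$-algorithm. Our reductions only read whether certain values are nonzero. By taking majorities over $O(\log N)$ runs, we may assume that all these bits are correct.

\emph{Hopcroft's problem} asks whether one of $N$ given points in the plane lies on one of $N$ given lines. Algorithms with exponent $4/3$ have been known for more than thirty years~\cite{chazelle,matousek}, and Chan and Zheng~\cite{chanzheng} obtained $O(N^{4/3})$. Erickson~\cite{erickson} proved a matching lower bound for partitioning algorithms.

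\begin{hypothesis}[Hopcroft]
\label{hyp:hop}
For no $\eps>0$ does a randomized word-RAM algorithm solve Hopcroft's problem in time $O(N^{4/3-\eps})$, when the coordinates and line coefficients are integers of at most $\log^2N$ bits.
\end{hypothesis}

The \emph{$\kappa$-near neighbor problem} takes two sets $P,Q$ of $N$ points in Euclidean space of dimension at most $\log^2N$. A point $q\in Q$ must be accepted if some $p\in P$ is within distance $1$, and rejected if every $p\in P$ is farther than $\kappa$. As is customary for this problem, we allow real arithmetic, rounding, and Gaussian and uniform sampling at unit cost. Let $\rho(\kappa)$ be the infimum of all $\rho$ for which the problem has a randomized $O(N^{1+\rho})$-time algorithm.

For large $\kappa$, the best bound we know is $\rho(\kappa)\le1/(2\kappa^2-1)$~\cite{ar}. This exponent is optimal in a broad model of hashing-based data structures~\cite{alrw}. We formulate a much weaker assumption than its optimality.

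\begin{hypothesis}[Near Neighbor]
\label{hyp:nn}
There is no $\alpha>0$ such that $\rho(\kappa)\le e^{-\alpha\kappa^2}$ for all sufficiently large $\kappa$.
\end{hypothesis}

Hypothesis~\ref{hyp:nn} would still hold if the true exponent were $\kappa^{-100}$, or even $2^{-\kappa}$.

\section{Failure Sets}
\label{sec:fail}

We use the decision patterns of~\cite{woodelf}, with repeated features merged as in~\cite{hd}, and record the positions of their zeros.

\begin{definition}[Failure Set]
A row \emph{fails} a feature at a leaf $l$ if some node on the path to $l$ tests that feature and sends the row off the path. The \emph{failure set} of the row at $l$ is the set of features that it fails.
\end{definition}

Let $X$ and $Y$ be the failure sets of a consumer $c$ and a baseline $b$ at $l$. The row $(c_S,b_{\bar S})$ reaches $l$ exactly when $Y\subseteq S$ and $S\cap X=\emptyset$. This condition is a cube with positive variables $Y$ and negated variables $X$. It is satisfiable exactly when $X\cap Y=\emptyset$. The cube formula of~\cite[Formula 2]{woodelf} therefore gives
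\begin{equation}
\phi_i(c)=\frac1m\sum_{l}w_l\sum_{b\,:\,X\cap Y=\emptyset}
\begin{cases}
\phantom{-}\Bigl(|Y|\binom{|X|+|Y|}{|Y|}\Bigr)^{-1} & \text{if } i\in Y,\\[4pt]
-\Bigl(|X|\binom{|X|+|Y|}{|X|}\Bigr)^{-1} & \text{if } i\in X,\\[4pt]
\phantom{-}0 & \text{otherwise,}
\end{cases}
\label{eq:shap}
\end{equation}
where $l$ ranges over the leaves of all trees and $w_l$ is the weight of $l$.

\begin{definition}[Disjointness Instance]
A \emph{disjointness instance} of size $g$ and dimension $d$ consists of two lists $\mathcal X,\mathcal Y$, each of at most $g$ subsets of $[d]$. A \emph{partner} of $X\in\mathcal X$ is a set $Y\in\mathcal Y$ disjoint from $X$. To \emph{solve} the instance is to decide, for each $X\in\mathcal X$, whether it has a partner.
\end{definition}

\section{Packing Disjointness Instances into an Ensemble}
\label{sec:pack}

This section shows that one SHAP computation can solve many unrelated disjointness instances. The upper levels of each tree read a tag that keeps the instances apart. The lower levels test disjointness.

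\begin{lemma}[Packing]
\label{lem:pack}
Let $T,g,d\ge1$ and $0\le H_1\le H$ be integers, with $H$ even. Any collection of at most $T2^{H_1}\binom{H}{H/2}$ disjointness instances of size $g$ and dimension $d$ can be solved by one Background SHAP computation on $T$ trees with Boolean features, where
\[
D=H+d+2,\qquad L=2^{H_1}(D-H_1+1),\qquad n=m=g2^H .
\]
The input is built in time $O^*(nTL)$, and it suffices to know which values are nonzero.
\end{lemma}

\begin{proof}
\emph{The trees.} Let $V=\{0,1\}^{H_1}\times\{0\}^{H-H_1}$. A \emph{slot} $\sigma$ is a pair of a tree index and a string $v\in V$. All trees share $H$ tag features, and each slot has its own features $x^\sigma_0,\dots,x^\sigma_{d+1}$.

Each tree tests the tag features in order. It stops at a leaf of weight $0$ as soon as the bits read are not a prefix of a string in $V$. After reading $v\in V$, it tests the features of the corresponding slot $\sigma$ in order, and stops at a leaf of weight $0$ at the first zero. If all of them equal $1$, it reaches a leaf $l_\sigma$ of weight $1$. The depth and the number of leaves are as stated.

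\emph{The rows.} A \emph{place} is a pair $(\sigma,u)$, where $u\in\{0,1\}^H$ is at Hamming distance $H/2$ from the string of $\sigma$. There are $T2^{H_1}\binom H{H/2}$ places. Give each instance its own place.

For every $u\in\{0,1\}^H$ and $i\in[g]$, create a consumer $c^{u,i}$ with tag $u$ and a baseline $b^{u,i}$ whose tag is the complement of $u$. Set their features in each slot $\sigma$ by three rules.
\begin{enumerate}
\item If $(\sigma,u)$ holds an instance whose list $\mathcal X$ has an $i$-th set $X$, then $c^{u,i}$ is \emph{active} in $\sigma$. It has $x^\sigma_0=1$ and $x^\sigma_{d+1}=0$, and for $j\in[d]$ it has $x^\sigma_j=0$ exactly when $j\in X$.
\item If $(\sigma,u)$ holds an instance whose list $\mathcal Y$ has an $i$-th set $Y$, then $b^{u,i}$ is \emph{active} in $\sigma$. It has $x^\sigma_0=0$ and $x^\sigma_{d+1}=1$, and for $j\in[d]$ it has $x^\sigma_j=0$ exactly when $j\in Y$.
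\item A row that is not active in $\sigma$ is zero on all features of $\sigma$.
\end{enumerate}

\emph{Correctness.} Consider the failure sets of $c^{u,i}$ and $b^{u',i'}$ at $l_\sigma$, and let $v$ be the string of $\sigma$. Every baseline fails $x_0^\sigma$ and every consumer fails $x_{d+1}^\sigma$. So the failure sets can be disjoint only if both rows are active.

Among the tag features, the consumer fails $\{j:u_j\ne v_j\}$ and the baseline fails $\{j:u'_j=v_j\}$. These sets are disjoint exactly when $\{j:u_j\ne v_j\}\subseteq\{j:u'_j\ne v_j\}$. For active rows both sides have size $H/2$, so the inclusion means $u=u'$. Hence the failure sets are disjoint exactly when the two rows encode disjoint sets $X$ and $Y$ of the same instance.

The leaf $l_\sigma$ is the only leaf of nonzero weight whose path tests $x_0^\sigma$, and every baseline fails this feature there. By Formula~\ref{eq:shap}, the value of $x_0^\sigma$ for the consumer that encodes $X$ is a sum of positive terms, one for each partner of $X$.
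\end{proof}

\begin{definition}[Shape]
For rationals $0\le\lambda<1$ and $\theta\ge0$, an ensemble of depth-$D$ trees has \emph{shape} $(\lambda,\theta)$ if $T=2^{\lfloor\theta D\rfloor}$ and each tree has $L$ leaves, where $2^{\lfloor\lambda D\rfloor}\le L\le(D+1)2^{\lfloor\lambda D\rfloor}$.
\end{definition}

Shape $(0,0)$ is one tree with $D+1$ leaves, which we call a \emph{single path}. With $T=1$ and $H=0$, Lemma~\ref{lem:pack} places one instance on a single path of depth $d+2$.

\section{From Near Neighbors to a Single Path}
\label{sec:nn}

An algorithm with a base below $2$ would solve disjointness instances of size $N$ in almost linear time, in a dimension slightly above $\log N$. This small surplus of coordinates is enough for near neighbor search.

We project the points onto a random line and wrap the line around a circle. A coordinate enters $X(q)$ if $q$ lands in one arc, and it enters $Y(p)$ if $p$ lands in the opposite arc. Narrow gaps separate the two arcs. A near pair almost never straddles a gap, so its two sets are likely to be disjoint.

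Shifted Gaussian projections are due to Datar et al.~\cite{datar}, and the gaps appear in the ternary hashing of Shinde et al.~\cite{shinde}. Chen and Williams~\cite{cw} reduce approximate closest pair to OV in dimension $O(\log N)$. What we need in addition is that the constant in front of $\log N$ can be taken arbitrarily close to $1$. We achieve this by discarding the points whose sets are unusually small.

\begin{theorem}
\label{thm:nn}
For every $0<\delta\le1/2$ there are $\alpha,\kappa_0>0$ such that the following holds for all $\eta\ge0$ and $\kappa\ge\kappa_0$, with $\rho=2\eta+e^{-\alpha\kappa^2}$.
\begin{enumerate}[label=(\alph*)]
\item If single paths have an $(\eta,\delta)$-algorithm, then $\rho(\kappa)\le\rho$.
\item Suppose that a single path and $m$ baselines can be stored in $O^*(m2^{\eta D}+2^{(1-\delta)D})$ words so that any consumer can be explained in time $O^*(2^{\eta D})$. Then $P$ can be stored in $\Ot(N^{1+\rho})$ words so that any $\kappa$-near neighbor query can be decided, with high probability, in time $\Ot(N^\rho)$. Preprocessing time is unrestricted in both structures.
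\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nn}.

\section{Encoding Incidences as Disjointness}
\label{sec:enc}

The point $(x,y)$ lies on the line $a_1x+a_2y+a_3=0$ exactly when the vectors $(x,y,1)$ and $(a_1,a_2,a_3)$ have inner product zero. We will test this modulo a random prime, so we need to express a congruence through disjoint sets.

\begin{definition}[Encoding]
An \emph{$(s,d)$-encoding} for length $k$ and modulus $M$ is a list of at most $s$ pairs of maps $X_t,Y_t$ from $(\Z/M)^k$ to the subsets of a ground set of size at most $d$, such that for all $u,v$,
\[
\langle u,v\rangle\equiv0\pmod M\quad\Longleftrightarrow\quad X_t(u)\cap Y_t(v)=\emptyset\ \text{ for some } t .
\]
\end{definition}

Encodings are a form of the $\Sigma_2$ communication protocols used in~\cite{cw}. Our reduction requires both that $s$ is a small power of the modulus and that $d$ is \emph{linear} in its logarithm.

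\begin{theorem}
\label{thm:enc}
Fix $k\ge1$ and $\eps>0$. Every prime modulus $p$ has an $(O(p^\eps),O(\log p))$-encoding for length $k$. The number of pairs, and each set $X_t(u)$ or $Y_t(v)$, can be computed in time $p^{o(1)}$. The implied constants depend only on $k$ and $\eps$.
\end{theorem}

Chinese remaindering over $\Z$ loses too much here, because there are only boundedly many primes of bounded size. We instead compute in a number field of degree $\Theta(\log p)$ in which the prime $101$ splits completely. There, one congruence becomes $O(\log p)$ checks over an alphabet of constant size. The field is used only to prove that the encoding exists, and the algorithm never constructs it. See Appendix~\ref{app:enc}.

\section{From Hopcroft's Problem to Tree Ensembles}
\label{sec:hop}

The first step of the reduction is the divide step of the classical algorithms~\cite{chazelle,matousek}.

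\begin{lemma}[Splitting]
\label{lem:split}
Given an input as in Hypothesis~\ref{hyp:hop} and an integer $g\le N$, one can, in expected time $\Ot(N^{4/3}g^{-1/3})$, either find an incidence or produce $\Ot((N/g)^{4/3})$ \emph{pieces}. Each piece consists of at most $g$ of the points and at most $g$ of the lines, and every incident pair lies in a common piece.
\end{lemma}

Solving each piece in time $g^{4/3}$ gives the classical exponent. Alg.~\ref{alg:hop} instead solves all the pieces together, with one SHAP computation. We take $g$ to be a small power of $N$. Almost all of the depth is then spent on tags, and the term $2^{(1-\delta)D}$ is at most the number of tags. The cost per piece falls to $\Ot(g^{37/30})$.

\begin{algorithm}[t]
\caption{Detecting an Incidence with Background SHAP}
\label{alg:hop}
\begin{algorithmic}[1]
\Function{DetectIncidence}{points, lines, $g$}
\State Split the input by Lemma~\ref{lem:split}, and return True if this finds an incidence
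\State Choose a uniformly random prime $p\in[g^3,2g^3]$
\For{each piece and each index $t$ of the encoding for length $3$ and modulus $p$}
\State $\mathcal X\gets$ the sets $X_t(x,y,1)$ for the points of the piece
\State $\mathcal Y\gets$ the sets $Y_t(a_1,a_2,a_3)$ for the lines of the piece
\EndFor
\State Solve all the instances $(\mathcal X,\mathcal Y)$ by Lemma~\ref{lem:pack} \Comment{Background SHAP}
\For{each piece in which some set has a partner}
\State Test all its point--line pairs, and return True if one is incident
\EndFor
\State \Return False
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:hop}
There is an absolute constant $c_0>0$ with the following property. Let $0<\delta<1$ and let $(\lambda,\theta)$ be a shape. If ensembles of this shape have an $(\eta,\delta)$-algorithm with $\eta\le c_0\min\{\delta,1-\lambda\}$, then Hypothesis~\ref{hyp:hop} is false.
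\end{theorem}

Lemma~\ref{lem:split} and Theorem~\ref{thm:hop} are proved in Appendix~\ref{app:hop}.

\section{The Base of the Exponential Term}
\label{sec:main}

We can now combine the two reductions.

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $0<\delta<1$.
\begin{enumerate}[label=(\alph*)]
\item If Hypothesis~\ref{hyp:hop} or Hypothesis~\ref{hyp:nn} holds, then there is $\eta>0$ for which no $(\eta,\delta)$-algorithm exists, even for single paths.
\item If Hypothesis~\ref{hyp:hop} holds, the same is true for ensembles of any shape $(\lambda,\theta)$, with $\eta=c_0\min\{\delta,1-\lambda\}$.
\end{enumerate}
In particular, under either hypothesis, no algorithm computes Background SHAP in time $(n+m)TL\,2^{o(D)}+O(TL(2-\eps)^D)$ for a fixed $0<\eps<1$.
\end{theorem}

\begin{proof}
Part (b) is Theorem~\ref{thm:hop}, and the shape $(0,0)$ gives part (a) under Hypothesis~\ref{hyp:hop}. Now assume Hypothesis~\ref{hyp:nn}. Decreasing $\delta$ only weakens the bound in Formula~\ref{eq:time}, so let $\delta\le1/2$. Take $\alpha,\kappa_0$ from Theorem~\ref{thm:nn}, and choose $\kappa\ge\kappa_0$ with $\rho(\kappa)>e^{-\alpha\kappa^2}$. Theorem~\ref{thm:nn} excludes every $\eta<(\rho(\kappa)-e^{-\alpha\kappa^2})/2$.

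Finally, an algorithm as in the last sentence of the theorem would be an $(\eta,\delta)$-algorithm for $\delta=1-\log(2-\eps)$ and every $\eta>0$.
\end{proof}

In part (a), $\eta$ has to depend on $\delta$.

\begin{proposition}
\label{prop:upper}
For every $\eta>0$ there is $\delta>0$ such that a deterministic $(\eta,\delta)$-algorithm exists for all ensembles.
\end{proposition}

Appendix~\ref{app:upper} gives a short proof, in the spirit of the trimmed transforms of Bj\"orklund et al.~\cite{bhkk}. We include it only to show that Theorem~\ref{thm:main} is sharp. Yao, Wang and Liu~\cite{yao} give an optimized trade-off of this kind for counting all disjoint pairs.

\subsection{Further Consequences}

Since $L\le2^D$, the additive term of \whd is $O^*(4^D)$ per tree. This base is also conditionally optimal.

\begin{corollary}
Under Hypothesis~\ref{hyp:hop}, no algorithm computes Background SHAP for a single tree in time $O^*((n+m)L+(4-\eps)^D)$ for a fixed $0<\eps<1$.
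\end{corollary}

\begin{proof}
Choose a rational $0<\delta<1$ with $4-\eps\le2^{2-2\delta}$. For the shape $(1-\delta,0)$ we have $(4-\eps)^D\le2L\,2^{(1-\delta)D}$. The algorithm would be a $(0,\delta)$-algorithm for that shape.
\end{proof}

\begin{corollary}
\label{cor:ov}
Disjointness instances of size $n$ and dimension at most $c\log n$ can be solved in time $n^{\max\{1,c\}+o(1)}$. Under either hypothesis, for every $c>1$ there is $\eps>0$ such that they cannot be solved in time $O(n^{1+\eps})$. Under Hypothesis~\ref{hyp:hop}, the optimal exponent is $1+\Theta(c-1)$ for $1<c\le2$.
\end{corollary}

\begin{proof}
The upper bound is the subset-sum transform. For the lower bound we may assume $c\le2$. Suppose that time $O(n^{1+\eps})$ is possible for some $\eps\le(c-1)/2$. Given any instance of size $n$ and dimension $D$, remove duplicate sets, so that its size is at most $2^D$. If its size is below $2^{D/c}$, pad it to that size with copies. It can then be solved in time $O^*(n2^{\eps D}+2^{(1-\delta)D})$, where $\delta=(c-1)/4$.

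On single paths, both reductions use only the solution of the instance formed by the failure sets at the one leaf of nonzero weight. So the proof of Theorem~\ref{thm:main} applies with $\eta=\eps$. It excludes all small enough $\eps$, and under Hypothesis~\ref{hyp:hop} it gives $\eps>c_0(c-1)/4$.
\end{proof}

\subsection{Other Metrics and Finite Precision}

The lower bounds hold for all four metrics of~\cite{woodelf}. In Lemma~\ref{lem:pack}, every satisfiable cube at $l_\sigma$ contains $x_0^\sigma$ as a positive variable and $x^\sigma_{d+1}$ as a negated one. By the cube formulas of~\cite[Sect.~3]{woodelf}, each such cube adds a positive amount to the Banzhaf value of $x_0^\sigma$. It adds a negative amount to the Shapley and Banzhaf interaction values of the pair $(x_0^\sigma,x_{d+1}^\sigma)$. Each of these values is therefore nonzero exactly when a partner exists.

Exact arithmetic is not essential either. Both reductions have $g\le2^d$, hence $m\le2^D$. Every nonzero value that they read is then at least $1/(D4^D)$ in absolute value. The bounds thus also apply to algorithms with additive error at most $5^{-D}$, or with any relative error below $1$.

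\section{Conclusion}

Under either of two geometric hypotheses, the step from $3^D$ to $2^D$ was the last possible improvement of the base for Background SHAP algorithms with subexponential cost per row and leaf. A further improvement would break the exponent $4/3$ for Hopcroft's problem on integer inputs, and would also make the near neighbor exponent exponentially smaller.

The constant $c_0$ that our proof gives is tiny, so the results do not limit speed-ups at a fixed practical depth. We also do not determine the best additive term for complete trees, which correspond to $\lambda=1$. Finally, Corollary~\ref{cor:ov} requires an answer for each set, and we leave open whether it holds for the yes/no version of OV.

\appendix

\section{The Near Neighbor Reduction: Correctness Proof}
\label{app:nn}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Fix $0<\tau<1/8$ with $h_2(4\tau)+8\tau\le\delta/4$. Put
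\[
\alpha=\tau^4/4,\qquad \beta=2e^{-\tau^4\kappa^2/2},\qquad d=\Bigl\lceil\frac{\log N}{1-\delta}\Bigr\rceil .
\]
Choose $\kappa_0$ so that $\beta\le\tau^2/2$ and $6\beta\le e^{-\alpha\kappa^2}$ for all $\kappa\ge\kappa_0$. Note that $N\le2^{(1-\delta)d}\le2N$ and $d\le2\log N+1$. We assume that $N$ is large.

\paragraph{One round.}
For each $j\in[d]$, draw independently a standard Gaussian vector $\omega_j$ and a uniform $u_j\in[0,1)$. Define
\[
z_j(x)=\Bigl(\frac{\langle\omega_j,x\rangle}{\tau\kappa}+u_j\Bigr)\bmod1 ,
\]
and for $q\in Q$ and $p\in P$ let
\[
X(q)=\{j:z_j(q)\in[0,\tfrac12-\tau)\},\qquad Y(p)=\{j:z_j(p)\in[\tfrac12,1-\tau)\}.
\]
Discard every point whose set has fewer than $(\frac12-2\tau)d$ elements. Say that $q$ and $p$ \emph{match} if neither is discarded and $X(q)\cap Y(p)=\emptyset$. Lemma~\ref{lem:pack}, with $T=1$, $H=0$ and $g=N$, determines which $q$ have a match.

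For any two points $p,q$, the value $z_j(q)$ is uniform. Independently of it, $z_j(p)-z_j(q)$ is, modulo $1$, a centered Gaussian with standard deviation $\|p-q\|/(\tau\kappa)$.

\paragraph{Near pairs.}
Let $\|p-q\|\le1$. The two arcs are at circular distance $\tau$. So $j\in X(q)\cap Y(p)$ requires the Gaussian to have absolute value at least $\tau$, which has probability at most $\beta$. By Hoeffding's inequality, a point is discarded with probability at most $e^{-2\tau^2d}$. Since $2\beta\le\tau^2$, the pair matches with probability at least
\[
(1-\beta)^d-2e^{-2\tau^2d}\ \ge\ e^{-2\beta d}\bigl(1-2e^{-\tau^2d}\bigr)\ \ge\ \tfrac12e^{-2\beta d}.
\]

\paragraph{Far pairs.}
Let $\|p-q\|>\kappa$. The density $f$ of the Gaussian is then at most $\tau$. Since $f$ is unimodal, $\sum_{i\in\Z}f(x+i)\le1+\max f\le1+\tau$ for every $x$. Hence $(z_j(q),z_j(p))$ has density at most $1+\tau$ on $[0,1)^2$. Each of the four outcomes for the membership of $j$ in $X(q)$ and $Y(p)$ has probability at most
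\[
(1+\tau)(\tfrac12+\tau)^2\le e^{5\tau}/4\le2^{8\tau-2}.
\]
If the pair matches, at most $4\tau d$ coordinates lie outside $X(q)\cup Y(p)$. These coordinates and the set $X(q)$ together determine $Y(p)$. So at most $2^{h_2(4\tau)d}\,2^d$ values of $(X(q),Y(p))$ give a match, and the probability of a match is at most
\[
2^{(h_2(4\tau)+1+8\tau-2)d}\le2^{-(1-\delta/4)d}.
\]
A query that is far from all of $P$ therefore has a match with probability at most $N2^{-(1-\delta/4)d}\le2^{-3\delta d/4}$.

\paragraph{Repetition.}
Run $R=\lceil4e^{2\beta d}\rceil$ independent rounds, and accept $q$ if it has a match in some round. A query with a near point is rejected with probability at most $e^{-2}$. Since $\tau\le\delta/32$, we have $R\le5e^{\tau^2d}\le5\cdot2^{\delta d/4}$. So a far query is accepted with probability at most $5\cdot2^{-\delta d/2}=o(1)$. The majority of $O(\log N)$ repetitions is correct for all queries with high probability.

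\paragraph{Cost.}
Each round uses a single path with $D=d+2$ and $n=m=N$. By Formula~\ref{eq:time} it takes time $\Ot(N^{1+2\eta})$. There are $\Ot(R)=\Ot(N^{6\beta})$ rounds, which proves (a).

For (b), the baselines of a round depend only on $P$ and the functions $z_j$. The consumer of $q$ depends only on $q$ and the functions $z_j$. Store these functions and the assumed structure for every round. Each round then needs $\Ot(N^{1+2\eta})$ words and $\Ot(N^{2\eta})$ time per query.
\end{proof}

\section{The Encoding Theorem: Correctness Proofs}
\label{app:enc}

Throughout this appendix, $0<\eps\le1$ is rational and implied constants depend only on $k$ and $\eps$. We first show how to change the modulus. We then construct encodings modulo powers of $101$, and finally make the encodings efficiently computable.

\subsection{Changing the Modulus}

The next lemma uses the digit decomposition familiar from lattice cryptography~\cite{bgv}.

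\begin{lemma}
\label{lem:mod}
Let $p$ be a prime, $k'=k\lceil1/\eps\rceil+1$ and $M\ge k'p^2$. An $(s,d)$-encoding for length $k'$ and modulus $M$ yields a $(k'\lceil p^\eps\rceil s,\,d)$-encoding for length $k$ and modulus $p$. Each new set is obtained by one evaluation of the old encoding and $(\log M)^{O(1)}$ further steps.
\end{lemma}

\begin{proof}
Let $\beta=\lceil p^\eps\rceil$, so that $2\le\beta\le p$. Take $0\le u_i<p$ and write $u_i=\sum_{0\le j<\lceil1/\eps\rceil}u_{ij}\beta^j$ with $0\le u_{ij}<\beta$. Let $v_{ij}=\beta^jv_i\bmod p$.

The integer $\Sigma=\sum_{i,j}u_{ij}v_{ij}$ is congruent to $\langle u,v\rangle$ modulo $p$ and lies in $[0,k'\beta p)$. So $\langle u,v\rangle\equiv0\pmod p$ exactly when $\Sigma=tp$ for some integer $0\le t<k'\beta$. For every such $t$ we have $|\Sigma-tp|<M$. Thus $\Sigma=tp$ exactly when the vectors $((u_{ij}),1)$ and $((v_{ij}),-tp)$, both of length $k'$, have inner product zero modulo $M$. Apply the given encoding to these vectors for each $t$.
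\end{proof}

\subsection{Encodings from Number Fields}

We use two known results. The first follows from the Golod--Shafarevich theorem, and this example is worked out in~\cite[Sect.~2.1]{alon}. The use of such fields for codes goes back to Lenstra~\cite{lenstra}.

\begin{fact}
\label{fact:tower}
Let $\Delta=3\cdot5\cdot7\cdot11\cdot13\cdot17$. There is an infinite, totally real, Galois pro-$2$ extension of $\mathbb Q$ in which $101$ splits completely, and in which every subfield of finite degree $r$ has discriminant at most $\Delta^r$ in absolute value.
\end{fact}

\begin{fact}[Banaszczyk~\cite{banaszczyk}]
\label{fact:transfer}
For a full-rank lattice in Euclidean space $\mathbb R^r$, the covering radius times the length of a shortest nonzero vector of the dual lattice is at most $r$.
\end{fact}

A finite $2$-group has subgroups of every index that divides its order. So the extension in Fact~\ref{fact:tower} has a subfield of degree $r$ for every power of two $r$. Let $\OK$ be the ring of integers of such a subfield, and embed the field in $\mathbb R^r$ by its real embeddings $\iota_1,\dots,\iota_r$. We use the normalized norms
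\[
\|x\|_1=\frac1r\sum_\nu|\iota_\nu(x)|,\qquad \|x\|_2=\Bigl(\frac1r\sum_\nu\iota_\nu(x)^2\Bigr)^{1/2}.
\]

\begin{lemma}
\label{lem:geo}
Let $I$ be a nonzero fractional ideal, with norm $\Nm(I)$.
\begin{enumerate}[label=(\alph*)]
\item All field elements satisfy $\|xy\|_1\le\|x\|_2\|y\|_2$.
\item Every nonzero $x\in I$ satisfies $\|x\|_2\ge\|x\|_1\ge\Nm(I)^{1/r}$.
\item Every coset of $I$ contains an element $x$ with $\|x\|_2\le\Delta\Nm(I)^{1/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Cauchy--Schwarz inequality. For (b), use $\prod_\nu|\iota_\nu(x)|\ge\Nm(I)$ and the inequalities between the quadratic, arithmetic and geometric means.

For (c), the dual lattice of $I$ is $I^{-1}\mathfrak D^{-1}$, where $\mathfrak D$ is the different. Its norm is at least $1/(\Nm(I)\Delta^r)$. By (b), its nonzero vectors have Euclidean length at least $\sqrt r/(\Delta\Nm(I)^{1/r})$. By Fact~\ref{fact:transfer}, the Euclidean covering radius of $I$ is at most $\sqrt r\,\Delta\Nm(I)^{1/r}$. Divide by $\sqrt r$.
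\end{proof}

\begin{lemma}
\label{lem:power}
Every modulus $M=101^e$, $e\ge1$, has an $(M^\eps,O(\log M))$-encoding for length $k$.
\end{lemma}

\begin{proof}
For an integer $A\ge2$, put $E=\lceil2\log A\rceil$ and $W=3\Delta^2k(E+1)$. Since $W$ grows logarithmically in $A$, we can fix $A$ with $2W+1\le A^\eps$. Also fix an integer $f$ with $101^f>2WA^2$. These constants depend only on $k$ and $\eps$.

If $M<A$, use the ground set $(\Z/M)^k$, which has bounded size, with $X_1(u)=\{u\}$ and $Y_1(v)=\{u:\langle u,v\rangle\not\equiv0\}$.

Otherwise, let $r$ be the largest power of two with $A^r\le M$. Then $R=M^{1/r}$ satisfies $A\le R<A^2$. Work in a field of degree $r$ as above. Let $\mathfrak p$ be a prime ideal above $101$ and let $I=\mathfrak p^e$. Since $101$ splits completely, $\Nm(I)=M=R^r$ and $I\cap\Z=M\Z$.

\emph{Step 1: small digits for $u$.} By Lemma~\ref{lem:geo}(c), choose $x^{(0)}\in\OK$ with $x^{(0)}\equiv u_i\pmod I$ and $\|x^{(0)}\|_2\le\Delta R$. For $j=0,\dots,E-1$, choose $x_{ij}\equiv x^{(j)}\pmod{2\OK}$ with $\|x_{ij}\|_2\le2\Delta$, and set $x^{(j+1)}=(x^{(j)}-x_{ij})/2\in\OK$. By induction, $\|x^{(j)}\|_2\le2^{-j}\Delta R+2\Delta$. Set $x_{iE}=x^{(E)}$. Since $2^E\ge A^2>R$, we obtain
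\[
u_i\equiv\sum_{j=0}^E2^jx_{ij}\pmod I,\qquad \|x_{ij}\|_2\le3\Delta .
\]

\emph{Step 2: a short representative of the inner product.} For $0\le j\le E$, choose $y_{ij}\equiv2^jv_i\pmod I$ with $\|y_{ij}\|_2\le\Delta R$. The $x_{ij}$ depend only on $u$, and the $y_{ij}$ depend only on $v$. By Lemma~\ref{lem:geo}(a), the element $z=\sum_{i,j}x_{ij}y_{ij}$ satisfies
\[
z\equiv\langle u,v\rangle\pmod I,\qquad \|z\|_1\le WR .
\]
Hence $\langle u,v\rangle\equiv0\pmod M$ exactly when $z$ belongs to $\mathcal Z=\{\zeta\in I:\|\zeta\|_1\le WR\}$.

\emph{Step 3: the set $\mathcal Z$ is small.} By Lemma~\ref{lem:geo}(b), the open $\|\cdot\|_1$-balls of radius $R/2$ around the points of $\mathcal Z$ are disjoint. They lie in the ball of radius $(W+\frac12)R$ around the origin. Comparing volumes gives
\[
|\mathcal Z|\le(2W+1)^r\le A^{\eps r}\le M^\eps .
\]

\emph{Step 4: local checks.} For $\zeta\in\mathcal Z$ we have $\|z-\zeta\|_1\le2WR<101^f$. By Lemma~\ref{lem:geo}(b), applied to the ideal $101^f\OK$, we have $z=\zeta$ exactly when $z\equiv\zeta\pmod{101^f\OK}$. Complete splitting gives a ring isomorphism
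\[
(\pi_1,\dots,\pi_r):\OK/101^f\OK\longrightarrow(\Z/101^f)^r .
\]
So $z=\zeta$ exactly when $\sum_{i,j}\pi_\nu(x_{ij})\pi_\nu(y_{ij})=\pi_\nu(\zeta)$ for every $\nu\in[r]$.

Take the ground set $[r]\times(\Z/101^f)^{k(E+1)}$, whose size is $O(r)=O(\log M)$. For each $\zeta\in\mathcal Z$ define
\begin{align*}
X_\zeta(u)&=\bigl\{\bigl(\nu,(\pi_\nu(x_{ij}))_{i,j}\bigr):\nu\in[r]\bigr\},\\
Y_\zeta(v)&=\bigl\{\bigl(\nu,(a_{ij})_{i,j}\bigr):\textstyle\sum_{i,j}a_{ij}\,\pi_\nu(y_{ij})\ne\pi_\nu(\zeta)\bigr\}.
\end{align*}
These sets are disjoint exactly when all $r$ checks pass, that is, when $z=\zeta$. Steps 2 and 3 complete the proof.
\end{proof}

\subsection{Computing the Encodings}

\begin{proof}[Proof of Theorem~\ref{thm:enc}]
We first obtain the required sizes with a slow algorithm, and then speed it up twice.

\emph{A slow algorithm.} Let $M$ be the least power of $101$ with $M\ge k'p^2$, so that $M=O(p^2)$. Lemma~\ref{lem:power} for length $k'$ and Lemma~\ref{lem:mod} give an $(O(p^{3\eps}),O(\log p))$-encoding for modulus $p$. As $\eps$ is arbitrary, encodings of the required sizes exist for all $k$ and $\eps$. The full table of such an encoding has $p^{O(1)}$ bits and can be verified in time $p^{O(1)}$. Exhaustive search finds the lexicographically first one in time $2^{p^{O(1)}}$.

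\emph{The speed-up.} Suppose that, for all $k$ and $\eps$, encodings of the required sizes can be evaluated in time $F(p)$. Here $F$ is nondecreasing and may depend on $k$ and $\eps$. Let $M=p_1\cdots p_w$ be the shortest product of the first primes with $M\ge k'p^2$. Chebyshev's bound gives $p_w=O(\log p)$, so $M=O(p^2\log p)$. Also $w!\le M$, so $w=o(\log p)$.

Take the encodings for length $k'$ and moduli $p_1,\dots,p_w$, on disjoint ground sets. For each tuple $(t_1,\dots,t_w)$ of their indices, form the union of the $w$ sets $X_{t_i}$ and the union of the $w$ sets $Y_{t_i}$. Some tuple gives disjoint unions exactly when the inner product vanishes modulo every $p_i$. This is therefore an encoding for modulus $M$, with
\[
s\le2^{O(w)}M^\eps=O(p^{3\eps}),\qquad d=\sum_iO(\log p_i)=O(\log p).
\]
Lemma~\ref{lem:mod} turns it into an $(O(p^{4\eps}),O(\log p))$-encoding for length $k$ and modulus $p$. Its evaluation time is $(\log p)^{O(1)}F(O(\log p))$, and again $\eps$ is arbitrary.

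One speed-up reduces the time from $2^{p^{O(1)}}$ to $2^{(\log p)^{O(1)}}$. A second reduces it to $2^{(\log\log p)^{O(1)}}=p^{o(1)}$.
\end{proof}

\section{The Hopcroft Reduction: Correctness and Complexity}
\label{app:hop}

We use the standard random sampling bound for line arrangements. Each trapezoid below is determined by $O(1)$ input lines, so every arithmetic operation takes $\Ot(1)$ time.

\begin{fact}[Clarkson and Shor~\cite{cs}]
\label{fact:cut}
Given at most $s$ non-vertical lines and $1\le r\le s\le N^{O(1)}$, take a random sample of $\Theta(r\log N)$ of them, or all of them if there are fewer. The vertical decomposition of the sample has $\Ot(r^2)$ open trapezoids. With high probability each trapezoid is crossed by at most $s/r$ of the given lines. The trapezoids, their lists of crossing lines, and a point-location structure with query time $\Ot(1)$ can be built in expected time $\Ot(sr)$.
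\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Test the vertical lines by sorting, and remove them. Consider the following step on at most $s$ lines and at most $t$ points. Apply Fact~\ref{fact:cut}, resampling if the crossing bound fails, and locate the points. If a point lies on a sampled line, we have found an incidence.

Otherwise, a small open half-disk to the right of each point lies inside one trapezoid. Assign the point to that trapezoid. Every non-vertical line through the point crosses it. Divide the points of each trapezoid into as few groups of size at most $\lceil t/r^2\rceil$ as possible, and pair each group with the lines that cross its trapezoid. In expected time $\Ot(sr+t)$ this gives $\Ot(r^2)$ pieces, each with at most $s/r$ lines and $\lceil t/r^2\rceil$ points. No incidence is lost.

Let $r=\lceil(N/g)^{1/3}\rceil$ and apply the step with $s=t=gr^3$. Each piece has at most $gr^2$ lines and $gr$ points. Apply point--line duality to each piece, which preserves incidences and produces only non-vertical lines. Then apply the step again, with $s=gr$ and $t=gr^2$. The result is $\Ot(r^4)$ pieces, each with at most $g$ of the original points and $g$ of the original lines. The expected time is $\Ot(gr^4)=\Ot(N^{4/3}g^{-1/3})$.
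\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
Apply Theorem~\ref{thm:enc} with $k=3$ and $\eps=1/40$. There is an absolute integer $a\ge2$ such that, for all large $g$, every prime $p\le2g^3$ has an encoding with at most $g^{1/10}$ pairs on the ground set $[d]$, where $d=\lceil a\log g\rceil$. Its sets can be computed in time $g^{o(1)}$. Put $c_0=1/(80a)$.

Choose a rational $\xi$ with $\frac12\min\{\delta,1-\lambda\}\le\xi\le\min\{\delta,1-\lambda\}$. Then $\eta\le\xi/(40a)$. Define
\[
\mu=1+\lambda+\theta,\qquad \gamma=\frac{\xi}{2a\mu}\le\frac14,\qquad g=\lceil N^\gamma\rceil,\qquad J=\lceil N^{4/3}g^{-6/5}\rceil .
\]
We run Alg.~\ref{alg:hop} with this $g$, and assume that $N$ is large. The number of disjointness instances is $\Ot((N/g)^{4/3}g^{1/10})=\Ot(N^{4/3}g^{-37/30})$, which is at most $J$.

\paragraph{Correctness.}
The algorithm returns True only after finding an incidence. Conversely, suppose that an incident pair exists and the splitting step found none. The pair lies in some piece, and its inner product is zero modulo $p$. So for some $t$ the set of its point has a partner, and the piece is tested unless an incidence has already been found.

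\paragraph{The ensemble.}
Let $H\ge0$ be the least even integer such that
\begin{equation}
T\,2^{H_1}\binom H{H/2}\ge J,\qquad\text{where } D=H+d+2,\quad T=2^{\lfloor\theta D\rfloor},\quad H_1=\lfloor\lambda D\rfloor .
\label{eq:H}
\end{equation}
We have
\[
d=\frac{\xi}{2\mu}\log N+O(1),\qquad \log J=\Bigl(\frac43-\frac{6\gamma}5\Bigr)\log N+O(1),\qquad \frac{31}{30}\le\frac43-\frac{6\gamma}5\le\frac43 .
\]
At $H=0$ the left side of Formula~\ref{eq:H} is $O(N^{1/2})$, which is less than $J$. It grows by a bounded factor when $H$ increases by $2$, so at our choice of $H$ it is $O(J)$. Since $2^H/(H+1)\le\binom H{H/2}\le2^H$, it follows that
\begin{equation}
J\le T\,2^{H_1}2^H\le\Ot(J).
\label{eq:J}
\end{equation}
Taking logarithms gives $\mu D=\log J+d+O(\log\log N)$. Therefore
\begin{equation}
\log N\le\mu D\le2\log N .
\label{eq:D}
\end{equation}
In particular, $d+2\le\xi D/2+O(1)\le\xi D$. This means $H\ge(1-\xi)D$, so both $H\ge\lambda D\ge H_1$ and $H\ge(1-\delta)D$. By the first inequality and Formula~\ref{eq:H}, Lemma~\ref{lem:pack} applies. It produces an ensemble of shape $(\lambda,\theta)$ with $n=m=g2^H$.

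\paragraph{Complexity.}
We bound each step separately.
\begin{enumerate}
\item \textbf{Splitting} takes expected time $\Ot(N^{4/3}g^{-1/3})$. The prime is sampled in expected time $\Ot(1)$.

\item \textbf{Building the SHAP input} takes time $Jg^{1+o(1)}$ for the sets and $\Ot(nTL)=\Ot(Jg)$ for the trees and rows. The total is $N^{4/3}g^{-1/5+o(1)}$.

\item \textbf{Computing Background SHAP.} By Formula~\ref{eq:D},
\[
\eta D\le\frac{\xi}{40a}\cdot\frac{2\log N}{\mu}=\frac{\gamma}{10}\log N,
\]
so $2^{\eta D}\le g^{1/10}$. Also $2^{(1-\delta)D}\le2^H$. By Formulas~\ref{eq:time} and~\ref{eq:J}, the assumed algorithm takes time
\[
\Ot\bigl(T2^{H_1}(g2^H\cdot g^{1/10}+2^H)\bigr)=\Ot(Jg^{11/10})=\Ot(N^{4/3}g^{-1/10}).
\]

\item \textbf{Testing pieces.} A nonzero inner product has $O(\log^2N)$ prime factors, and $[g^3,2g^3]$ contains $\Omega(g^3/\log g)$ primes. So a non-incident pair has inner product zero modulo $p$ with probability $\Ot(g^{-3})$. A piece with no incidence is thus tested with probability $\Ot(1/g)$, at cost $\Ot(g^2)$. At most one piece with an incidence is tested. The expected total is $\Ot((N/g)^{4/3}g+g^2)=\Ot(N^{4/3}g^{-1/3})$.
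\end{enumerate}
The expected running time is $\Ot(N^{4/3-\gamma/10})$. Stopping after a large constant multiple of this bound gives a bounded-error algorithm that contradicts Hypothesis~\ref{hyp:hop}.
\end{proof}

\section{A Smaller Base at a Higher Cost per Row}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Treat each leaf separately, and view its failure sets as subsets of $[D]$. By Formula~\ref{eq:shap}, it suffices to count the partners of each consumer set among the baseline sets of each size, both overall and among those that contain a given feature. These are $O(D^2)$ problems of one form: given $\mathcal X$ and $\mathcal Y$, count the partners of every $X\in\mathcal X$.

Fix a rational $0<\gamma<1/4$ with $h_2(2\gamma)\le\eta$. Split $[D]$ into $k=\lceil1/\eta\rceil$ blocks whose sizes differ by at most one, and put $\delta=(1-h_2(\frac12-\gamma))/k$. A subset of a block $K$ is \emph{small} if it has at most $(\frac12-\gamma)|K|$ elements. A set is \emph{light} if its intersection with some block is small, and we assign it to the first such block. Otherwise it is \emph{heavy}.

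Given a list of subsets of $[D]\setminus K$, the subset-sum transform builds a \emph{table} that reports how many of them are disjoint from any given subset. After the list is read, this takes time $O^*(2^{D-|K|})$. One table for each small subset of $K$ therefore costs $O^*(2^{h_2(1/2-\gamma)|K|}\,2^{D-|K|})=O^*(2^{(1-\delta)D})$ in total. We count three kinds of pairs.
\begin{enumerate}
\item \emph{$Y$ is light and assigned to $K$.} For each small $Z\subseteq K$, build the table of the sets $Y\setminus K$ with $Y\cap K=Z$. Each $X$ adds up its entries in the tables with $Z\cap X=\emptyset$.
\item \emph{$Y$ is heavy, and $X$ is light and assigned to $K$.} For each small $Z\subseteq K$, build the table of the sets $Y\setminus K$ with $Y\cap Z=\emptyset$. Each $X$ reads one entry of the table with $Z=X\cap K$.
\item \emph{Both are heavy.} A disjoint pair leaves fewer than $2\gamma D$ coordinates uncovered. Each $X$ enumerates the at most $2^{h_2(2\gamma)D}\le2^{\eta D}$ candidates for $Y$ and looks up their multiplicities in a sorted list of the heavy sets.
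\end{enumerate}
In the first two cases, a set visits at most $2^{|K|}\le2\cdot2^{\eta D}$ tables per block. The time per leaf is $O^*((n+m)2^{\eta D}+2^{(1-\delta)D})$, as required.
\end{proof}

\end{document}
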